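# The cost of joint tail probabilities in linear factor copula models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stress testing requires the probability $p$ that all components of $\mathcal Y=B\mathcal Z$ exceed given thresholds, where the factors $\mathcal Z_j$ are independent and the loadings $B$ are non-negative. Crude Monte Carlo costs about $1/p$. We ask when a smaller power of $1/p$ can be achieved for all loading matrices, with an overhead polynomial in the size of the model.

For Student or skew-$t$ factors with $\nu>2$ degrees of freedom, we construct such a method. It rests on an unbiased estimator with second moment at most $Cp^{1+c}$, where $c,C>0$ depend only on the factor laws. Under the Strong Exponential Time Hypothesis, the cost exponent is at least $\min(1,2/\nu)$. Under that hypothesis, crude Monte Carlo can therefore be improved by a power for Student factors exactly when $\nu>2$. The exponent $2/\nu$ is approached by logistic factors with rare Pareto jumps.

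A cost polynomial in $\log(1/p)$ is possible for laws with increasing failure rate and, unless $\mathrm{NP}\subset\mathrm{BPP}$, for no other atomless law. For Student and skew-$t$ factors, the cost exponent is unchanged when the thresholds are quantiles of the intractable marginals. The main tool is a dimension-free concentration inequality for increasing convex sets. Algorithms are analysed in exact real arithmetic.

MSC 2020: 65C05, 62H05, 60E15, 68Q17

KEYWORDS: factor copula, rare event, importance sampling, heavy tails, concentration of measure

## 1 Introduction

### 1.1 Statement of the problem

Let $\mathcal Z=(\mathcal Z_1,\dots,\mathcal Z_n)$ have independent components, let $B$ be a $d\times n$ matrix with non-negative entries, and set $\mathcal Y=B\mathcal Z$. The quantity to be computed is
$$p=\mathbb P[\mathcal Y_i\ge y_i,\ 1\le i\le d].\tag{1.1}$$
The reference method is the following.

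---
**Algorithm 1: crude Monte Carlo**

1. Draw $M$ independent copies of $\mathcal Z$.
2. Return the proportion of them for which $B\mathcal Z\ge y$.

---

It needs $M$ of order $1/p$, whatever the dimension.

Bénézet, Gobet and Targino [BGT21] designed a Markov chain scheme for statistics conditional on such events, when the marginals of $\mathcal Y$ are unknown. Their scheme takes $p$ as an input, and their experiment obtains it from Algorithm 1. The constants in their error bounds depend on the chain, and hence on the dimension and on the event. This leaves open whether the cost $1/p$ can be avoided at all once every dependence is counted.

We show that the answer depends on the tail index $\nu$ of the factors. The table gives the worst-case cost over $(B,y)$, up to polynomial factors and arbitrarily small changes of exponent. Its lower bounds assume the Strong Exponential Time Hypothesis (SETH).

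| Factor law | Upper bound | Lower bound |
|---|---|---|
| Increasing failure rate | polynomial in $\log(1/p)$ | |
| Logistic plus Pareto jumps of index $\nu>2$, as the jump probability tends to $0$ | $p^{-2/\nu}$ | $p^{-2/\nu}$ |
| Student or skew-$t$, $\nu>2$ | $p^{-1+c}$ for some $c>0$ | $p^{-2/\nu}$ |
| Student, $\nu\le2$ | $p^{-1}$ | $p^{-1}$ |

The upper bounds of the two middle rows are the main contribution. Two obstacles have to be overcome.

- The event may require many factors to jump together, and finding which ones contains the set cover problem. We propose the jumps in batches, following the gradient of a convex function. In the likelihood ratio, a useful jump of size $y$ is then charged about $y^2$, instead of the $y^{\nu}$ paid by Algorithm 1.
- When $n$ is large, many jumps of all sizes occur anyway, and the useful jumps might depend on this random background. We prove that convexity makes an averaged gradient sufficient. This is the role of Theorem 2.2.

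### 1.2 Examples

**Example 1.1** (Linear factor copulas). The linear models of [OP17] with non-negative loadings have the form $B\mathcal Z$. An idiosyncratic error is a column of $B$ with one non-zero entry. The model of [BGT21, Section 3.2] has $d=90$, $n=98$, Student and skew-$t$ variables with $\nu=10.08$, and $p\approx1.4\times10^{-4}$. Our upper bound covers these laws with any non-negative loadings. Our lower bounds use many overlapping factors, and do not assert that this particular block model is hard.

**Example 1.2** (A fixed number of big jumps). Efficient heavy-tailed estimators are known for one sum [AK06], for one linear loss in a factor model [PS19], and for credit portfolios with a common shock [BJZ08]. The closest to ours is the importance sampler of [CBRZ19], for random walks making several big jumps. These works treat a family of events indexed by a rarity parameter, along which the number of required jumps stays fixed. In (1.1), that number and the geometry of the event are arbitrary. To our knowledge, no power saving uniform in $B$ was known for independent Student factors.

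**Example 1.3** (Log-concave factors). If the factors have log-concave densities, (1.1) is a log-concave integral, for which polynomial algorithms exist [DFK91, LV06, KV24]. Theorem 2.7 determines how far this extends.

### 1.3 Organization of the paper

Section 2 contains the algorithm, the assumptions and the results. They are proved in Section 3, and Section 4 concludes. Appendix A contains two auxiliary results. The work is theoretical and includes no numerical experiments.

Vectors are ordered componentwise, $(e_j)$ is the canonical basis, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_r$ is the $L_r$-norm. A set $K$ is *increasing* if $K+\mathbb R_+^n\subset K$. Constants $C$ may change from line to line. We refer to [BLM13] for the Efron–Stein and Harris inequalities and for the tensorization of entropy.

## 2 Main results

### 2.1 Setting

Fix a finite family $\mathcal F$ of atomless laws on $\mathbb R$. An *instance* consists of a rational matrix $B\ge0$, a rational vector $y$, and a law in $\mathcal F$ for each factor. Its encoding length is $N$.

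Given also $\varepsilon,\delta\in(0,\frac12)$, an algorithm must return $\hat p$ such that
$$\mathbb P\big[\,|\hat p-p|\le\varepsilon\max(p,\delta)\,\big]\ge\tfrac34.\tag{2.1}$$
The *cost exponent* $\theta(\mathcal F)$ is the infimum of the $\theta>0$ for which this can be done at cost $\delta^{-\theta}\mathrm{poly}(N,1/\varepsilon)$. Algorithm 1 gives $\theta(\mathcal F)\le1$.

As is customary in log-concave sampling, we count real arithmetic operations, comparisons and uniform draws. We also count evaluations of finitely many univariate functions attached to $\mathcal F$, such as distribution and quantile functions. Rounding errors are not analysed.

SETH [IP01] is used in its randomized form: for every $\eta>0$ there is $w$ such that $w$-SAT on $m$ variables cannot be decided with bounded error at cost $O(2^{(1-\eta)m})$. Complexity hypotheses are understood in the model in which the algorithm runs. The reductions behind Theorems 2.5 and 2.7 use only rational arithmetic, so they apply in particular to Turing machines under the usual hypotheses.

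### 2.2 The algorithm

A change of variables will bring (1.1) to the form
$$p=\mathbb E\,g(W+J).$$
Here $g:\mathbb R^n\to[0,1]$ is log-concave, non-decreasing and not identically zero. The $W_j$ are standard logistic, the jumps $J_j$ are non-negative, and all these variables are independent. Set
$$f(x)=\mathbb E\,g(W+x),\qquad V=-\log f,\qquad \bar V(x)=\mathbb E\,V(J+x).$$

**Levels.** Let $\Sigma(J)$ be the set of pairs $(j,\ell)$, with $\ell\ge1$ an integer, such that $2^{\ell-1}<1+J_j\le2^\ell$. Put $q_{j,\ell}=\mathbb P[(j,\ell)\in\Sigma(J)]$. For a set $S$ of pairs with distinct indices $j$, write
$$x_S=\sum_{(j,\ell)\in S}2^\ell e_j,\qquad q_S=\prod_{(j,\ell)\in S}q_{j,\ell}.$$

**Guides.** For each such $S$, fix any vector $\hat a(S)$ with
$$0<\hat a_j(S)+\partial_j\bar V(x_S)\le n^{-1/2},\qquad 1\le j\le n.\tag{2.2}$$
The *guide* is the unit vector $a(S)=\hat a(S)/|\hat a(S)|$. Its entries are positive, because $\bar V$ is non-increasing.

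**Exploration.** Fix $\kappa>0$. A configuration $J$ is explored as follows, starting from $S=\emptyset$. Rank the pairs of $\Sigma(J)\setminus S$ by decreasing *score* $a_j(S)2^\ell$, breaking ties by index. If the $s$-th score is at least $\kappa/\sqrt s$ for some $s$, take the smallest such $s$, add the first $s$ pairs to $S$, and repeat. Otherwise stop.

The sequence of added batches is the *path* $\gamma(J)$, and their union is $S(J)$. The algorithm guesses this path before drawing $J$. It uses the weights $w_\ell=(2^\beta-1)2^{-\beta\ell}$, where $\beta>0$.

---
**Algorithm 2: guided sampling of the jumps**

1. Set $S=\emptyset$ and $\Gamma=1/2$.
2. Draw $s\ge0$ with probability $2^{-s-1}$. If $s=0$, go to line 5.
3. Draw $s$ independent pairs, each equal to $(j,\ell)$ with probability $a_j(S)^2w_\ell$. Return $0$ if an index is repeated or already occurs in $S$.
4. Multiply $\Gamma$ by $2^{-s-1}s!\prod a_j(S)^2w_\ell$, the product being over this batch. Add the batch to $S$ and go to line 2.
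5. Return $0$ if $q_S=0$. Otherwise draw $J$ conditionally on $S\subset\Sigma(J)$.
6. Return $f(J)\,q_S/\Gamma$ if $\gamma(J)$ is the sequence of batches just drawn, and $0$ otherwise.

---

We denote the output by $\Xi$. The test on line 6 needs only the guides along the drawn path, of which there are at most $n+1$.

### 2.3 Assumptions

For a law with c.d.f. $F$, write $H=-\log(1-F)$. Each result specifies which of the following conditions it uses.

**(A-i)** *Increasing failure rate.* The function $H:\mathbb R\to[0,\infty]$ is convex.

**(A-ii)** *Student type with index $\nu>0$.* The law has a positive $C^1$ density $k$ on $\mathbb R$, and $xk'(x)/k(x)\to-(\nu+1)$ as $|x|\to\infty$.

**(A-iii)** *Rare Pareto jumps.* For some $\alpha>2$, $C_0\ge1$ and $y_0\ge2$,
$$C_0^{-1}(y_0+y)^{-\alpha}\le\mathbb P[J_j>y]\le C_0(y_0+y)^{-\alpha},\qquad y\ge0,\ 1\le j\le n.$$

**(A-iv)** *Regular hazard rate.* The law has a positive continuous density on $\mathbb R$, and for some $C\ge1$,
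$$C^{-1}F(x)\le(1+|x|)H'(x)\le C(1+H(x)),\qquad x\in\mathbb R.$$

**Remark 2.1.**

(a) Gaussian, logistic and exponential laws satisfy (A-i). So do some laws whose density is not log-concave.

(b) Student laws and the skew-$t$ laws of [Han94] satisfy (A-ii), with $\nu$ the number of degrees of freedom.

(c) Under (A-ii), Karamata's theorem gives $xk/(1-F)\to\nu$ at $+\infty$ and $|x|k/F\to\nu$ at $-\infty$. Hence (A-ii) implies (A-iv). Gaussian and logistic laws also satisfy (A-iv).

### 2.4 Main results

**Theorem 2.2** (Concentration after a deterministic shift). *Let $r>2$. Let $J_1,\dots,J_n$ be independent, with*
$$0\le J_j\le b_j,\qquad\mathbb P[J_j=0]\ge\tfrac12,\qquad\|J_j\|_r\le\sigma,$$
*where $0<b_j<\infty$. Let $K$ be closed, convex and increasing, with $\mathbb P[J\in K]\ge e^{-L}$ for some $L\ge1$. Then there is a deterministic $x\in\mathbb R_+^n$ such that*
$$\sum_{j=1}^n\frac{x_j}{b_j}\le8L\qquad\text{and}\qquad\|\mathrm{dist}(J+x,K)\|_2\le C_r\,\sigma\sqrt L,$$
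*where $C_r$ depends only on $r$.*

Talagrand's convex distance inequality [Tal95] gives such a bound with $x=0$, but with $\max_jb_j$ in place of $\sigma$. See [AS19, HT21] for versions with unbounded light tails. Here the sizes of the largest jumps disappear from the distance, in exchange for a shift worth $O(L)$ jumps. It is essential below that this shift does not depend on $J$.

**Theorem 2.3** (Second moment). *Let $\alpha>2$, $C_0\ge1$ and $0<c<1-2/\alpha$. There are $\kappa,\beta,y_*,C$, depending only on $(\alpha,C_0,c)$, with the following property. If* (A-iii) *holds with $y_0\ge y_*$, then for every $n$, every $g$ as in Section 2.2 and all guides satisfying (2.2),*
$$0\le\Xi\le2,\qquad\mathbb E\,\Xi=p,\qquad\mathbb E\,\Xi^2\le Cp^{1+c}.$$

**Theorem 2.4** (Power saving). *Suppose that each law of $\mathcal F$ satisfies either* (A-i)*, or* (A-ii) *with an index larger than $2$. There are $c_*\in(0,1)$ and $C$, depending only on $\mathcal F$, such that every instance has an unbiased estimator of $p$ with second moment at most $Cp^{1+c_*}$. An implementation of it achieves (2.1) at cost*
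$$\delta^{-1+c_*}\,\mathrm{poly}(N,1/\varepsilon,\log(1/\delta)).$$
*In particular, $\theta(\mathcal F)<1$.*

**Theorem 2.5** (Lower bound). *Assume SETH. Suppose that $\mathcal F$ contains a law with $1-F(x)=x^{-\nu+o(1)}$ and $F(-x)\le x^{-\nu+o(1)}$ as $x\to\infty$, where $\nu>0$. Then $\theta(\mathcal F)\ge\min(1,2/\nu)$, even for loadings in $\{0,1\}$.*

**Corollary 2.6** (Threshold and sharpness). *Assume SETH.*

(i) *If $\mu$ is of Student type with index $\nu$, then $\theta(\{\mu\})<1$ if and only if $\nu>2$.*

(ii) *Let $\nu>2$, and let $\mu_{y_0}$ be the law of $W_1+J_1$, where $\mathbb P[J_1>y]=(y_0+y)^{-\nu}$ for $y\ge0$. Then $\theta(\{\mu_{y_0}\})\to2/\nu$ as $y_0\to\infty$.*

By (ii), no lower bound depending only on the tail index can improve on Theorem 2.5.

**Theorem 2.7** (Polylogarithmic cost). *If every law of $\mathcal F$ satisfies* (A-i)*, then (2.1) can be achieved at cost $\mathrm{poly}(N,1/\varepsilon,\log(1/\delta))$. If one of them does not, this is impossible unless $\mathrm{NP}\subset\mathrm{BPP}$, even with at most three factors per component.*

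### 2.5 Extensions

#### 2.5.1 Unknown marginals

In a copula model the event is given by rational levels $u_i\in(0,1)$. The thresholds are then $y_i=G_i^{-1}(u_i)$, where $G_i$ is the intractable c.d.f. of $\mathcal Y_i$. Rows of $B$ are assumed to be non-zero.

**Proposition 2.8.** *If every law of $\mathcal F$ satisfies* (A-iv)*, the problem with given levels and the problem with given thresholds reduce to each other at cost $\mathrm{poly}(N,1/\varepsilon,\log(1/\delta))$. In particular, they have the same cost exponent.*

Thus Corollary 2.6(i) also holds for the evaluation of the survival function of the factor copula.

#### 2.5.2 Conditional expectations

In the estimator of Theorem 2.4, one may also draw the variables that $f$ integrates out, conditionally on the event. This produces a vector $\mathcal Z'$ with
$$\mathbb E[\Xi\,\varphi(\mathcal Z')]=\mathbb E[\varphi(\mathcal Z)\mathbf 1_{B\mathcal Z\ge y}].$$
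If $|\varphi|\le1$ and $p\ge\delta$, a ratio of two averages therefore gives $\mathbb E[\varphi(\mathcal Z)\mid B\mathcal Z\ge y]$ within $O(\varepsilon)$, with the same number of runs.

## 3 Proofs of the main results

### 3.1 Proof of Theorem 2.2

Let $\mu_j$ be the law of $J_j$, and let $h_j(y)=1-\log\mu_j([y,\infty))$. The variable $h_j(J_j)-1$ is stochastically smaller than a standard exponential. Hence $\mathbb Eh_j(J_j)\le2$, and Hölder's inequality gives
$$v:=\max_j\mathbb E[J_j^2h_j(J_j)]\le C_r\sigma^2.$$
We may assume $v>0$. Let $\rho$ be the finite measure on $\{1,\dots,n\}\times(0,\infty)$ defined by $\rho(j,dy)=h_j(y)\mu_j(dy)$. In the rest of this section, $C$ is an absolute constant.

Let $D$ be convex, non-increasing and 1-Lipschitz. If $\zeta$ is a subgradient at $z$, then $|\zeta|\le1$ and $0\le D(z)-D(z+ye_j)\le y|\zeta_j|$. Therefore
$$\int\big(D(z)-D(z+ye_j)\big)^2d\rho(j,y)\le v.\tag{3.1}$$

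**Lemma 3.1.** *Such a function satisfies $\mathrm{Var}\,D(J)\le2v$. Moreover, for every bounded, positive and non-decreasing $\phi$,*
$$\mathrm{Ent}\,\phi(J)\le C\int\mathbb E\Big(\sqrt{\phi(J+ye_j)}-\sqrt{\phi(J)}\Big)^2d\rho(j,y).$$

*Proof.* Since $\mathbb P[J_j=0]\ge\frac12$, every $\psi\ge0$ satisfies
$$\mathbb E\,\psi(J-J_je_j)\le2\,\mathbb E\,\psi(J).\tag{3.2}$$
The first claim follows from the Efron–Stein inequality, (3.2) and (3.1).

For the second, consider one variable, with $\mathbb E\phi(J_j)=1$. Monotonicity gives $\phi(y)\mu_j([y,\infty))\le1$, so $1+\log_+\phi\le h_j$. Put $\Delta=\sqrt{\phi(J_j)}-\sqrt{\phi(0)}\ge0$. The triangle inequality gives $0\le1-\sqrt{\phi(0)}\le\|\Delta\|_2$. Using
$$t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2,$$
we obtain
$$\mathrm{Ent}\,\phi(J_j)\le C\,\mathbb E\big[h_j(J_j)(\Delta^2+\|\Delta\|_2^2)\big]\le3C\,\mathbb E[h_j(J_j)\Delta^2].$$
Tensorize and apply (3.2). ∎

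We prove the theorem with the bound $31\sqrt{s_0vL}$, where $s_0\ge1$ is an absolute constant chosen below. The proof is an induction that passes from $L/2$ to $L$. It adds a random supply of optional jumps, a use of sprinkling that is reminiscent of [PP24].

Let $D=\mathrm{dist}(\cdot,K)$. This function is convex, non-increasing and 1-Lipschitz. If $L\le6$, take $x=0$. Indeed, the Cauchy–Schwarz inequality gives
$$\mathbb ED(J)^2\le\frac{\mathrm{Var}\,D(J)}{\mathbb P[D(J)=0]}\le2e^6v\le31^2v.$$
Now let $L>6$, and put $\lambda=\sqrt{L/(s_0v)}$.

**Step 1: optional jumps.** For a finite measure $R$ on $\{(j,y):0<y\le b_j\}$, let $|R|$ be its mass and let $X(R)=\int ye_j\,dR(j,y)$. Define
$$D_R(z)=\inf_{0\le R'\le R}\Big\{D(z+X(R'))+\frac{|R'|}{\lambda}\Big\},\qquad\phi_R=e^{-\lambda D_R}.$$
The function $D_R(z)$ is jointly convex and non-increasing in $(z,R)$, and it is 1-Lipschitz in $z$. Also, $0\le D_R\le D$, and
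$$D_{R+\delta_{(j,y)}}(z)\le D_R(z+ye_j)+1/\lambda.\tag{3.3}$$

Let $R$ be a Poisson process with intensity $s\rho$, independent of $J$. Then $Z(s)=\mathbb E\phi_R(J)$ lies in $[e^{-L},1]$. The differentiation formula for Poisson processes [LP17] reads
$$Z'(s)=\int\mathbb E\big[\phi_{R+\delta_{(j,y)}}(J)-\phi_R(J)\big]d\rho(j,y).$$
By the mean value theorem, we can fix $s\in[s_0,2s_0]$ with $Z'(s)/Z(s)\le L/s_0$.

Let $\mathbb Q$ be the law of $(J,R)$ with density $\phi_R(J)/Z(s)$. Since relative entropy is non-negative,
$$\mathbb E_{\mathbb Q}D_R(J)\le L/\lambda.\tag{3.4}$$
Mecke's formula [LP17] gives
$$\mathbb E_{\mathbb Q}R=s\rho+m,\qquad m\ge0,\qquad|m|=sZ'(s)/Z(s)\le2L.\tag{3.5}$$

**Step 2: given $R$, little entropy remains in $J$.** Fix $z,R,j,y$, and set $u=\lambda(D_R(z)-D_R(z+ye_j))\ge0$. By (3.3) and monotonicity in $R$,
$$\phi_{R+\delta_{(j,y)}}(z)\ge\phi_R(z)e^{(u-1)_+}.$$
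Considering $u\le2$ and $u>2$ separately, we see that $(e^{u/2}-1)^2\le Cu^2+C(e^{(u-1)_+}-1)$. Thus
$$\Big(\sqrt{\phi_R(z+ye_j)}-\sqrt{\phi_R(z)}\Big)^2\le Cu^2\phi_R(z)+C\big(\phi_{R+\delta_{(j,y)}}(z)-\phi_R(z)\big).$$

Let $\mathcal H(R)$ be the relative entropy of the $\mathbb Q$-law of $J$ given $R$, with respect to the original law of $J$. By Lemma 3.1, and by (3.1) applied to $D_R$,
$$\mathbb E_{\mathbb Q}\mathcal H(R)=\frac{\mathbb E\,\mathrm{Ent}_J\,\phi_R(J)}{Z(s)}\le C\Big(\lambda^2v+\frac{Z'(s)}{Z(s)}\Big)\le\frac{2CL}{s_0}.$$
Choose $s_0$ so that this is at most $L/32$.

**Step 3: induction.** Call $R$ *good* if $\mathcal H(R)\le L/8$ and $\mathbb E_{\mathbb Q}[D_R(J)\mid R]\le4L/\lambda$. By Step 2, (3.4) and Markov's inequality, $R$ is good with $\mathbb Q$-probability at least $\frac12$.

Fix a good $R$. The set $K_R=\{D_R\le8L/\lambda\}$ is closed, convex and increasing, and its conditional $\mathbb Q$-probability is at least $\frac12$. The data processing inequality gives
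$$\tfrac12\log\frac1{\mathbb P[J\in K_R]}\le\frac L8+\log2.$$
As $L>6$, it follows that $\mathbb P[J\in K_R]\ge e^{-L/2}$.

Since $D_R\le8L/\lambda+\mathrm{dist}(\cdot,K_R)$, the induction hypothesis provides $x_R\ge0$ with $\sum_jx_{R,j}/b_j\le4L$ and
$$\|D_R(J+x_R)\|_2\le8L/\lambda+31\sqrt{s_0vL/2}.\tag{3.6}$$
The norm is taken under the original law of $J$, with $R$ fixed. We can choose $x_R$ measurably, as a minimizer of a continuous function on a compact set.

**Step 4: averaging.** Let $\bar R$ and $\bar x$ be the $\mathbb Q$-means of $R$ and $x_R$, given that $R$ is good. By joint convexity and Minkowski's inequality, (3.6) holds for $(\bar R,\bar x)$. By (3.5), $\bar R\le4s_0\rho+2m$.

Any $R'\le\bar R$ thus splits as $R_1+R_2$, with $0\le R_1\le4s_0\rho$ and $0\le R_2\le2m$. The Cauchy–Schwarz inequality in each coordinate gives
$$|X(R_1)|\le2\sqrt{s_0v|R_1|}\le|R_1|/\lambda+s_0v\lambda.$$
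Consequently,
$$D(z+2X(m))\le D(z+X(R_2))\le D(z+X(R'))+|R'|/\lambda+s_0v\lambda.$$
Taking the infimum over $R'$ yields $D(z+2X(m))\le D_{\bar R}(z)+s_0v\lambda$.

Set $x=\bar x+2X(m)$. Then $\sum_jx_j/b_j\le4L+2|m|\le8L$. Since $s_0v\lambda=L/\lambda=\sqrt{s_0vL}$,
$$\|D(J+x)\|_2\le(9+31/\sqrt2)\sqrt{s_0vL}\le31\sqrt{s_0vL}.\qquad∎$$

### 3.2 Proof of Theorem 2.3

**Lemma 3.2.** *The function $V$ is finite, non-negative, convex and non-increasing, with $|\partial_jV|\le1$ and $|\nabla V|^2\le2V$. Hence $\sqrt{2V}$ is 1-Lipschitz and $|\nabla\bar V|^2\le2\bar V$.*

*Proof.* We have $0<f\le1$, and $f$ is non-decreasing. It is log-concave by Prékopa's theorem. Let $T_j=\tanh(W_j/2)$. Differentiating the logistic density gives
$$-\nabla V(x)=\mathbb E[T\,g(W+x)]/f(x).\tag{3.7}$$
The $T_j$ are independent, centred and bounded by $1$. With $\zeta=-\nabla V(x)$, Jensen's inequality and Hoeffding's lemma give
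$$e^{|\zeta|^2}\le\mathbb E\,e^{\langle\zeta,T\rangle}/f(x)\le e^{|\zeta|^2/2+V(x)}.$$
Thus $|\nabla V|^2\le2V$, and the remaining claims follow. ∎

Fix $c'\in(c,1-2/\alpha)$, and then $\beta>0$ with $\alpha-2-\beta>c'\alpha$. Put $\iota=1-c/c'$ and $r=1+\alpha/2$. The constant $\kappa$ will be chosen in Step 3, in terms of $\iota$ and $r$ only, and $y_*$ is chosen last. By (A-iii), for $y_*$ large,
$$\mathbb P[J_j=0]\ge\tfrac12,\qquad\mathbb EJ_j\le1,\qquad\|J_j\|_r\le\kappa.\tag{3.8}$$

**Step 1: the likelihood ratio.** Let $\Gamma(\gamma)$ be the probability that Algorithm 2 draws the path $\gamma$. This is the final value of $\Gamma$, and $\sum_\gamma\Gamma(\gamma)\le1$.

In a batch of size $s$ produced by an exploration, each pair satisfies $a_j^2\ge\kappa^24^{-\ell}/s$. Since $2^{-s-1}s!\ge(s/4e)^s$,
$$\Gamma(\gamma(J))\ge\frac12\prod_{(j,\ell)\in S(J)}\frac{\kappa^2w_\ell}{4e\,4^\ell}.$$
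Describing a configuration by a small, adaptively chosen part of it is in the spirit of [KW82].

Put $m_\ell=y_0+2^\ell$ and $\bar q_{j,\ell}=\mathbb P[J_j\ge2^\ell]$. By (A-iii), $q_{j,\ell}\le2^\alpha C_0m_\ell^{-\alpha}$ and $\bar q_{j,\ell}\ge C_0^{-1}m_\ell^{-\alpha}$. For $y_*$ large, it follows that
$$\frac{4e\,4^\ell q_{j,\ell}}{\kappa^2w_\ell}\le C\kappa^{-2}m_\ell^{2+\beta-\alpha}\le(\bar q_{j,\ell}/e)^{c'}.$$
With $\Pi(S)=\prod_{(j,\ell)\in S}(\bar q_{j,\ell}/e)$, we obtain
$$\Lambda(J):=\frac{q_{S(J)}}{\Gamma(\gamma(J))}\le2\,\Pi(S(J))^{c'}\le2.\tag{3.9}$$
Thus $\Xi\le2$. Summing over the drawn path gives
$$\mathbb E\,\Xi=\mathbb Ef(J)=p,\qquad\mathbb E\,\Xi^2=\mathbb E[f(J)^2\Lambda(J)].\tag{3.10}$$

**Step 2: a lower bound on $p$.** Fix $S$, and let $J'$ be $J$ with the coordinates occurring in $S$ set to zero. Restricting to the event that $J_j\ge2^\ell$ for all $(j,\ell)\in S$, we get
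$$p\ge\Big(\prod_{(j,\ell)\in S}\bar q_{j,\ell}\Big)\,\mathbb Ef(J'+x_S).$$
By Lemma 3.2 and (3.8), $\mathbb EV(J'+x_S)\le\bar V(x_S)+|S|$. Jensen's inequality then gives
$$p\ge\Pi(S)\,e^{-\bar V(x_S)}.\tag{3.11}$$

**Step 3: the exploration rarely stops too early.** Let $L=\log(1/p)$. If $L<1/\iota$, the theorem follows from $\mathbb E\,\Xi^2\le2p$. Assume therefore that $L\ge1/\iota$. We claim that the event
$$\mathcal N=\big\{V(J)\le\min\big(L,\ \bar V(x_{S(J)})-\iota L\big)\big\}$$
has probability at most $2p^2$.

Fix a possible path $\gamma$, with final set $S$. Write
$$a=a(S),\qquad t=\min(L,\bar V(x_S)-\iota L),\qquad\tau=\kappa/\sqrt L.$$
We may assume $t\ge0$, since $V\ge0$. Let $I$ be the set of indices $j$ that do not occur in $S$ and satisfy $a_jJ_j>\tau$. Put $z=\sum_{j\in I}J_je_j$.

If $\gamma(J)=\gamma$, the stopping rule shows that the $s$-th largest of the numbers $a_jJ_j$ outside $S$ is less than $\kappa/\sqrt s$. Then $|I|<L$, and
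$$S\subset\Sigma(J),\qquad\langle a,z\rangle\le2\kappa\sqrt L.\tag{3.12}$$

Condition only on $z$ and on the coordinates occurring in $S$, and suppose that (3.12) holds. Let $J^\circ$ be $J$ with the coordinates occurring in $S$ or $I$ set to zero. Conditionally, the $J_j^\circ$ are independent and bounded by $\tau/a_j$. They are stochastically smaller than the original $J_j$, so they satisfy (3.8).

Since $J\le J^\circ+x_S+z$, the event $V(J)\le t$ implies that $J^\circ$ lies in
$$K=\{x'\in\mathbb R^n:V(x'+x_S+z)\le t\},$$
which is closed, convex and increasing.

Suppose that $J^\circ\in K$ has conditional probability greater than $e^{-2L}$. Theorem 2.2, with $b_j=\tau/a_j$, gives $x\ge0$ such that
$$\langle a,x\rangle\le16\kappa\sqrt L,\qquad\|\mathrm{dist}(J^\circ+x,K)\|_2\le C_r\kappa\sqrt{2L}.$$
Put $u=\sqrt{2\bar V(x_S)}$ and $u'=\sqrt{2\bar V(x_S+z+x)}$. Then $u'\le u$, and $u\ge\sqrt{2\iota L}\ge1$. By stochastic domination and Lemma 3.2,
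$$u'\le\Big\|\sqrt{2V(J^\circ+x_S+z+x)}\Big\|_2\le\sqrt{2t}+C_r\kappa\sqrt{2L}.$$

By (2.2) and Lemma 3.2, $-\nabla\bar V(x_S)\le\hat a(S)$ and $|\hat a(S)|\le u+1$. The convexity of $\bar V$ therefore gives
$$u^2-u'^2\le2(u+1)\langle a,z+x\rangle\le72\,u\,\kappa\sqrt L.$$
This is where we use that $x$ does not depend on $J^\circ$.

It follows that $u-u'\le72\kappa\sqrt L$, and so $\sqrt{\bar V(x_S)}\le\sqrt t+(C_r+72)\kappa\sqrt L$. As $t\le L$, we can choose $\kappa$, in terms of $\iota$ and $r$ only, so that this implies $\bar V(x_S)<t+\iota L$. That contradicts the definition of $t$.

The conditional probability is thus at most $p^2$. By (3.9),
$$\mathbb P[\mathcal N,\ \gamma(J)=\gamma]\le p^2q_S\le2p^2\,\Gamma(\gamma).$$
Summing over $\gamma$ proves the claim.

**Step 4: conclusion.** Outside $\mathcal N$, either $f(J)<p$ or $f(J)<e^{\iota L-\bar V(x_{S(J)})}$. In both cases $f(J)\Pi(S(J))\le p^{1-\iota}$, using (3.11) in the second. Since $f\le f^{c'}$, inequality (3.9) gives $f(J)\Lambda(J)\le2p^{c}$ outside $\mathcal N$. By (3.10),
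$$\mathbb E\,\Xi^2\le2p^{1+c}+4p^2.\qquad∎$$

### 3.3 Proof of Theorem 2.4

**Change of variables.** Fix $\alpha>2$ smaller than all the indices of the laws of Student type. By Proposition A.2, a factor of Student type can be written as $\psi_j(X_j)$, with $X_j=W_j+\xi_j$. Here $\psi_j$ is concave and increasing, $\xi_j\ge0$, and $\mathbb P[\xi_j>y]$ lies between two positive multiples of $(1+y)^{-\alpha}$.

A factor satisfying (A-i) can be written as $H_j^{-1}(E_j)$, with $E_j$ standard exponential and $H_j^{-1}$ concave and increasing. This representation is classical in reliability theory [Sav85].

Since $B\ge0$, the event (1.1) becomes $\{(X,E)\in A\}$ for a convex increasing set $A$. By Prékopa's theorem, $g(x)=\mathbb P[(x,E)\in A]$ is log-concave and non-decreasing. We may assume that $p>0$. We may also assume that some factor is of Student type, since otherwise $p$ is itself a log-concave integral (see Section 3.6).

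**The estimator.** Let $U_j$ have the law of $\xi_j$ given $\xi_j\le y_0$, independently of everything else. Set
$$J_j=(\xi_j-U_j)\mathbf 1_{\xi_j>y_0}.$$
Then $U_j+J_j$ has the law of $\xi_j$, so from now on we take $X=W+U+J$. We have
$$\mathbb P[J_j>y\mid U]=\mathbb P[\xi_j>\max(y_0,U_j+y)\mid U].$$
Hence (A-iii) holds conditionally on $U$, with $C_0$ independent of $U$ and $y_0$.

Fix $c\in(0,1-2/\alpha)$ and $y_0\ge y_*$. Draw $U$, and run Algorithm 2 with $g(U+\cdot)$ and the conditional law of $J$. Writing $p_U=\mathbb E[g(X)\mid U]$, Theorem 2.3 gives
$$\mathbb E\,\Xi=p,\qquad\mathbb E\,\Xi^2\le C\,\mathbb E\,p_U^{1+c}.\tag{3.13}$$

**The bounded part.** We use hypercontractivity, as in [AG76]. Let $P\phi(u)=\mathbb E[\phi(X_j)\mid U_j=u]$. The conditional density of $X_j$ is a fixed multiple of the logistic density shifted by $u\in[0,y_0]$, plus a non-negative term independent of $u$. Its ratio to the density of $X_j$ therefore lies in $[e^{-y_0},e^{y_0}]$. Hence
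$$\|P-\mathbb E\|_{2\to2}\le1-e^{-y_0},\qquad\|P-\mathbb E\|_{1\to2}\le e^{y_0}.$$
By Riesz–Thorin interpolation, there is $q\in(1,2)$, depending only on $y_0$, with $\|P-\mathbb E\|_{q\to2}^2\le q-1$. Thus
$$\|P\phi\|_2^2\le(\mathbb E\phi)^2+(q-1)\|\phi-\mathbb E\phi\|_q^2\le\|\phi\|_q^2.$$
The last inequality holds for all $1<q\le2$ by [RX16, Theorem 1].

This bound tensorizes by Minkowski's inequality, so $\|p_U\|_2\le\|g(X)\|_q\le p^{1/q}$. Hölder's inequality gives
$$\mathbb E\,p_U^{1+c}\le p^{1-c}\,(\mathbb E\,p_U^2)^c\le p^{1+c_*},\qquad c_*=c\,(2/q-1).$$
With (3.13), this is the moment bound. By Chebyshev's inequality, the mean of $M=\lceil C\varepsilon^{-2}\delta^{-1+c_*}\rceil$ runs is within $\frac\varepsilon4\max(p,\delta)$ of $p$ with probability at least $0.9$.

**Implementation.** Choose $1\le T\le Cn/(\varepsilon\delta)$ such that all coordinates of $(X,E)$ are at most $T$ with probability at least $1-\varepsilon\delta$. If $(T,\dots,T)\notin A$, then $p\le\varepsilon\delta$ and we return $0$.

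Otherwise, for all $U$ and all $x\ge0$, the convex set over which $f(x)$ integrates contains $[T,\infty)^n$. Hence $f(x)\ge e^{-n(T+1)}$, and restricting the integral to a cube of side $\mathrm{poly}(n,T,1/\varepsilon)$ has a negligible relative effect.

Theorem A.1 then evaluates $f$ with relative error $\varepsilon/4$, and samples the tilted law in (3.7). Averaging (3.7) over draws of $J$ estimates each $-\partial_j\bar V(x_S)$ to within a quarter of the tolerance in (2.2). Adding half of that tolerance gives a valid $\hat a(S)$. By taking medians, each evaluation of $f$ or of a guide can be made to fail with probability at most $1/(100(n+2)M)$. Its cost is $\mathrm{poly}(N,1/\varepsilon,\log(1/\delta))$.

For the analysis of a run, attach an independent computation to each set $S$, and replace the failed ones by valid guides. Theorem 2.3 applies conditionally on $U$ and these guides. With probability at least $0.99$, the implementation meets no failure. Its average then agrees with the ideal one up to a factor $1\pm\varepsilon/4$.

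The other operations have polynomial expected cost per run. Stopping at a large multiple of the expected total cost gives a worst-case bound. ∎

### 3.4 Proof of Theorem 2.5

We need a gap version of set cover. The reduction without a gap is from [PW10], and the gap was obtained in [KLM19]. The following proof is a variant of the construction in [Lin19].

**Lemma 3.3.** *Fix integers $w,k,h$. From a $w$-SAT formula on $m$ variables, one can build a set system with at most $kM$ sets, where $M=2^{\lceil m/k\rceil}$, on $\mathrm{poly}(m)$ elements, at cost $M\,\mathrm{poly}(m)$. It has a cover by $k$ sets if the formula is satisfiable, and no cover by at most $h$ sets otherwise.*

*Proof.* Split the variables into $k$ blocks of nearly equal size. There is one set for each assignment of each block.

An element is a tuple $(T,R_1,\dots,R_k)$, where $T$ is a collection of at most $h^k$ clauses and each $R_i$ is a family of subsets of $T$. We require that no choice of $T_i\in R_i$, $1\le i\le k$, has union $T$. An assignment of block $i$ covers this element if the set of clauses of $T$ that it satisfies does not belong to $R_i$.

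The $k$ blocks of a satisfying assignment cover every element, by the requirement on the $R_i$.

Now suppose that the formula is unsatisfiable, and select at most $h$ sets. They form at most $h^k$ full assignments. Let $T$ consist of one violated clause for each of these. Let $R_i$ list the subsets of $T$ satisfied by the selected assignments of block $i$. This tuple is an element, and it is not covered. ∎

Suppose that (2.1) can be achieved with an exponent $0<\theta<\min(1,2/\nu)$. Choose positive rationals $b,\eta,\varrho$ with
$$\theta\nu<b<\min(\nu,2),\qquad\nu(1/b+\eta)<\varrho<1/\theta.$$
Let $m_0=\mathbb E\mathcal Z_1$ if $b>1$, and $m_0=0$ otherwise. The variables $Z'_j=\mathcal Z_j-m_0$ have a finite moment of order $b$.

Take one factor for each set of Lemma 3.3. For each element, impose that the sum of the $Z'_j$ over the sets containing it is at least $t=\lceil M^{1/b+\eta}\rceil$. Thus $n\le kM$ and $d=M^{o(1)}$. Put $\delta=M^{-k\varrho}$, with $k\varrho$ an integer. The estimates below allow an error of $t/2$ in each threshold.

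*Satisfiable case.* The event occurs if the $k$ factors of a cover exceed $3t$ and, in each row, the other factors sum to at least $-t$. By the von Bahr–Esseen inequality [vBE65], or by subadditivity if $b\le1$, the second condition fails with probability at most $Cdn/t^b=o(1)$. For large $M$, independence gives
$$p\ge\tfrac12\,\mathbb P[Z'_1>3t]^k\ge\delta.$$

*Unsatisfiable case.* Let $u=M^{1/b}$. More than $h$ of the $Z'_j$ exceed $u$ with probability at most $M^{-h(\nu/b-1)+o(1)}$. For a large constant $h$, this is $o(\delta)$.

Otherwise, some row contains no factor exceeding $u$. We have
$$\mathbb E\,e^{\min(Z'_j/u,\,1)}\le1+C/M.$$
Indeed, $e^{\min(x,1)}\le1+x+C|x|^b$ if $1<b<2$, and $e^{\min(x,1)}\le1+C|x|^b$ if $b\le1$. The probability that some such row reaches $t/2$ is therefore at most $d\exp(Ck-M^\eta/2)$. Hence $p\le\delta/4$ for large $M$.

Taking $\varepsilon=\frac14$ distinguishes the two cases, at cost $M^{k\varrho\theta+C_1+o(1)}$, where $C_1$ does not depend on $k$ or $w$.

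To make the thresholds rational, replace $m_0$ by a nearest multiple of $1/M$. This value need not be known. One can try all $O(M)$ candidates in a fixed interval, use each of them to construct an assignment variable by variable, and check the result. This adds $1$ to $C_1$.

Since $\varrho\theta<1$, a large $k$ gives a cost $O(2^{(1-\eta')m})$, with $\eta'>0$ independent of $w$. This contradicts SETH. ∎

### 3.5 Proof of Corollary 2.6

Part (i) combines Theorems 2.4 and 2.5.

For (ii), apply Theorem 2.3 with $\alpha=\nu$, $C_0=1$ and $g(x)=\mathbf 1_{Bx\ge y}$, and use the implementation of Section 3.3. For every $c<1-2/\nu$, this gives $\theta(\{\mu_{y_0}\})\le1-c$ once $y_0$ is large. Theorem 2.5 gives $\theta(\{\mu_{y_0}\})\ge2/\nu$. ∎

### 3.6 Proof of Theorem 2.7

**Upper bound.** In the exponential coordinates of Section 3.3, the event is a convex increasing set $A$. Put $T=\log(4n/(\varepsilon\delta))$. If $(T,\dots,T)\notin A$, then $p\le\varepsilon\delta/4$ and we return $0$. Otherwise $A\cap(0,T+2]^n$ contains a unit ball, and its probability is within $\varepsilon\delta/4$ of $p$. Theorem A.1 applies, with $\Psi(x)=\sum_jx_j$.

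**Lower bound.** We use the following result of [Fei98]. For some $\eta_0>0$, it is NP-hard to distinguish satisfiable 3-SAT formulas on $m$ variables from those in which every assignment violates at least $\eta_0m$ clauses. This holds when each clause has three distinct variables and each variable occurs in five clauses.

Suppose that $H$ is not convex. It is continuous where it is finite. Hence there are a rational $x_0$ and $s_1>0$ such that
$$\phi(t)=H(x_0+t)+H(x_0-t)$$
is finite on $[0,s_1]$ and $\phi(s_1)<\phi(0)$. Let $s_*>0$ be its smallest minimizer on this interval, and set
$$\phi_*=\phi(s_*),\qquad\eta=\min_{[0,s_*/3]}\phi-\phi_*>0,\qquad\Delta=\eta\eta_0/10.$$
Choose a rational $s\in(0,s_*]$ with $\phi(s)\le\phi_*+\Delta$.

Attach $k$ factors to each literal $l$, and write their minimum as $x_0+t_l$. For all literals and all clauses, impose
$$t_l\ge-s,\qquad t_l+t_{\bar l}\ge0,\qquad t_{l_1}+t_{l_2}+t_{l_3}\ge-s.$$
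Each condition amounts to at most $k^3$ rows, with at most three factors each.

If the formula is satisfiable, it suffices that $t_l\ge s$ for the true literals and $t_l\ge-s$ for the false ones. Hence $p\ge e^{-km(\phi_*+\Delta)}$.

In the other case, take any feasible $t$. For each variable, declare true a literal with the larger $t_l$. If $l$ is the false literal, then $t_{\bar l}\ge|t_l|$, so
$$H(x_0+t_l)+H(x_0+t_{\bar l})\ge\phi(\max(-t_l,0))\ge\phi_*.$$
Every violated clause contains a false literal with $t_l\ge-s/3$. For at least $\eta_0m/5$ variables, the bound therefore improves to $\phi_*+\eta$. Thus
$$\sum_lkH(x_0+t_l)\ge mu,\qquad u=k(\phi_*+2\Delta).$$
The $2m$ summands are independent standard exponentials. For $u\ge2$, Chernoff's bound gives $p\le(eu/2)^{2m}e^{-mu}$.

For a large constant $k$, this is at most $e^{-km(\phi_*+3\Delta/2)}$. We can then choose an integer $k'$ such that $\delta=2^{-k'm}$ satisfies $p\ge\delta$ in the first case and $p\le\delta/4$ in the second. Since $\log(1/\delta)=O(m)$, an algorithm of the stated cost would solve an NP-hard problem in randomized polynomial time. ∎

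### 3.7 Proof of Proposition 2.8

Normalize each row of $B$ to have sum $1$. Write $p(y)$ for (1.1), and let $\omega(x)=\mathrm{sign}(x)\log(1+|x|)$.

**Stability in the thresholds.** We claim that if $\omega(y'_i)\le\omega(y_i)+t$ for all $i$, with $0\le t\le1$, then
$$\log p(y')\ge\log p(y)-Ct\big(n+\log(1/p(y))\big).\tag{3.14}$$
Move each coordinate along the flow $\dot z_j=1+|z_j|$ for a time $t$. Each $\omega((Bz)_i)$ grows at rate at least $1$. By (A-iv), each $1+H_j(z_j)$ is multiplied by at most $e^{Ct}$.

In the coordinates $E_j=H_j(\mathcal Z_j)$, the event for $y'$ therefore contains the image of the event for $y$ under $x\mapsto e^{Ct}(1+x)-1$. A change of variables and Jensen's inequality give (3.14), because
$$\mathbb E\Big[\sum_jE_j\ \Big|\ \mathcal Y\ge y\Big]\le2\log\big(2^n/p(y)\big).$$

**The marginals are not flat.** Let $b$ be the $i$-th row, and suppose that $G_i(x)\ge\eta$. For $b_j>0$, put
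$$T_j=\Big(x-\sum_{k\ne j}b_k\mathcal Z_k\Big)\Big/b_j.$$
For almost every $x$, the hazard rate of $\mathcal Y_i$ equals $\mathbb E[H_j'(T_j)\mid\mathcal Y_i\ge x]/b_j$ for each such $j$. The Efron–Stein inequality, applied to $\mathbf 1_{\mathcal Y_i\ge x}$, provides a $j$ with
$$\mathbb E[F_j(T_j)\mid\mathcal Y_i\ge x]\ge\eta/n.$$

The lower bound in (A-iv) implies that both tails decay at least polynomially. Hence some $R\le(Cn/\eta)^C$ satisfies $(n+1)\max_kF_k(-R)\le\eta/(2n)$. By Harris's inequality, conditioning on $\mathcal Y_i\ge x$ does not increase the probability that $\min_k\mathcal Z_k<-R$. Discarding this event, and the event $T_j<-R$, thus removes at most $\eta/(2n)$ from the last expectation.

On what remains, $b_j|T_j|\le|x|+R$. By (A-iv), almost everywhere on $\{G_i\ge\eta\}$,
$$(1+|x|)\,\frac{G_i'(x)}{1-G_i(x)}\ge\Big(\frac{\eta}{Cn}\Big)^{C}.\tag{3.15}$$

**Computing a marginal.** We use the usual rounded convolution; compare [LS14]. Round a survival function down to a power of $1-\eta'$, or to $0$ if that power is below $\delta'$. The result is a law on $[-\infty,\infty)$ with $O(1+\log(1/\delta')/\eta')$ atoms.

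Round each summand, and then each partial sum. This computes $1-G_i$ with relative error $2n\eta'$ plus absolute error $2n\delta'$, at cost $\mathrm{poly}(n,1/\eta',\log(1/\delta'))$.

**Conclusion.** If some $1-u_i$ is at most $\varepsilon\delta$, return $0$. Discard the constraints with $u_i\le\varepsilon/(10d)$. By Harris's inequality, this changes $p$ by a factor $1+O(\varepsilon)$.

For the other constraints, the rounded convolution and (3.15) locate $\omega(G_i^{-1}(u_i))$ to within $\varepsilon/(C(n+\log(1/(\varepsilon\delta))))$, at polynomial cost. By (3.14), applied in both directions, the exact and approximate thresholds give probabilities that differ by $O(\varepsilon\max(p,\delta))$. It remains to rescale $\varepsilon$.

Conversely, given thresholds, compute their levels by the rounded convolution and apply the same estimates. ∎

## 4 Conclusion

For non-negative loadings, increasing failure rate characterizes polylogarithmic cost, unless $\mathrm{NP}\subset\mathrm{BPP}$. For Student factors, a uniform power saving over crude Monte Carlo exists above two degrees of freedom, and under SETH it exists only there. The intractable marginals do not move this threshold.

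The saving $c_*$ obtained for Student laws may be very small, and the polynomial overhead is large. We do not claim that Algorithm 2 is competitive in practice. The exact exponent of a Student law with $\nu>2$ remains open; under SETH it lies in $[2/\nu,1)$. Our upper bounds do not cover signed loadings, or events in which only $k$ of the $d$ components must be large.

## A Appendix

### A.1 Log-concave integration

**Theorem A.1** ([LV06]; see also [KV24, Theorems 1.6–1.8]). *Let $K\subset\mathbb R^n$ be convex and given by a membership test. Suppose that $K$ contains a known unit ball and lies in the concentric ball of radius $R\ge2$. Let $\Psi$ be convex, $\sqrt n$-Lipschitz and given by its values. At cost $\mathrm{poly}(n,\log R,1/\varepsilon)$, one can:*

- *estimate $\int_Ke^{-\Psi}$ with relative error $\varepsilon$, with probability at least $\frac34$;*
- *sample the density proportional to $e^{-\Psi}\mathbf 1_K$ within total variation $\varepsilon$.*

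The cited algorithms start from a ball on which the density is close to its maximum. To obtain one, minimize $\Psi$ approximately over $K$ by the ellipsoid method [GLS88]. Then contract the given ball towards that point by a factor of order $1/(R\sqrt n)$.

### A.2 A concave representation of laws of Student type

**Proposition A.2.** *Let $\mu$ satisfy* (A-ii)*, and let $2<\alpha<\nu$. Then $\mu$ is the law of $\psi(W+\xi)$, where $\psi$ is concave and increasing, $W$ is standard logistic, $\xi\ge0$ is independent of $W$, and $\mathbb P[\xi>y]$ lies between two positive multiples of $(1+y)^{-\alpha}$.*

*Proof.* We use the convex transform order of [vZ64]. For a law with density $k$ and survival function $\bar F=1-F$, put
$$Q(t)=\bar F^{-1}(e^{-t}),\qquad\chi(t)=\frac{Q''(t)}{Q'(t)}=\Big(-1-\frac{\bar Fk'}{k^2}\Big)(Q(t)).$$
The function $\chi$ is invariant under scaling. The increasing map sending the law of a variable $X$ to $\mu$ has derivative $Q_\mu'(t)/Q_X'(t)$ at the point $Q_X(t)$. It is therefore concave as soon as $\chi_\mu\le\chi_X$.

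By Remark 2.1(c), $\chi_\mu(t)\to1/\nu$ as $t\to\infty$. Moreover, $Fk'/k^2\to1+1/\nu$ at $-\infty$. Hence, for some $t_0>0$,
$$\chi_\mu(t)\le-1-\frac1{e^t-1},\qquad0<t\le t_0.\tag{A.1}$$

Choose a smooth $\chi_0\ge0$ on $[0,\infty)$ that equals $1/\alpha$ for large $t$ and satisfies $\inf_{t\ge t_0}(\chi_0-\chi_\mu)>0$. Define $Q_0(0)=0$ and $Q_0'(t)=\exp\int_0^t\chi_0$. Let $\xi_0=Q_0(E)$, with $E$ standard exponential.

Its density $k_0$ is smooth on $[0,\infty)$, with $k_0'<0$. For large $x$, its survival function $\bar F_0$ has the form $C(x+b)^{-\alpha}$. Thus $\bar F_0$, $k_0$ and $k_0'$ do not vanish, decay polynomially, and have bounded logarithmic derivatives on $[0,\infty)$.

Set $X=\xi_0+W/M$. The c.d.f. of $\xi_0$ is concave on $[0,\infty)$, hence log-concave on $\mathbb R$. By Prékopa's theorem, so is that of $X$. This means that $F_Xk_X'/k_X^2\le1$, so (A.1) gives $\chi_\mu\le\chi_X$ on $(0,t_0]$, for every $M$.

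Let $\phi_0$ be any of $\bar F_0,k_0,k_0'$, and let $\phi_X$ be the corresponding function for $X$. Uniformly for $x\ge Q_0(t_0/2)$, as $M\to\infty$,
$$\phi_X(x)=\phi_0(x)\Big(1+O\big(\mathbb Ee^{C|W|/M}-1\big)\Big)+O(Me^{-Mx})=\phi_0(x)(1+o(1)).$$
The term $O(Me^{-Mx})$ accounts for the event $W/M>x$ and for the jump of $k_0$ at $0$.

Since $\chi_0$ is bounded and uniformly continuous, $\chi_X\to\chi_0$ uniformly on $[t_0,\infty)$. For large $M$, we therefore have $\chi_\mu\le\chi_X$ everywhere. Take $\xi=M\xi_0$. ∎
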